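# Wide Mean-Field Bayesian Neural Networks Learn Features That Exact Inference Ignores

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed dataset, mean-field variational inference (MFVI) in a wide Bayesian neural network with an odd activation returns the prior, while exact inference keeps learning. We show that this ranking can be reversed when the dataset grows with the network. For one hidden layer of width $M$ and $N$ observations on a sphere of large dimension $d$, we determine the limiting predictive distributions of both the optimal mean-field posterior and the exact posterior when $M\asymp N^2/d$. The results cover tanh and ReLU, regression and classification, and arbitrary target functions. Both predictive means solve convex problems with *the same* feature-learning regularizer. The problems differ only in a free polynomial term and in how the loss is smoothed. Consequently, a mean-field objective with these two corrections recovers the exact predictive distribution and the log evidence. Without corrections, MFVI can learn a target to any prescribed accuracy while the exact posterior mean, in the same model and on the same data, tends to zero.

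## 1 INTRODUCTION

Coker et al. (2022) proved that the optimal mean-field posterior of a Bayesian neural network (BNN) with an odd activation reverts to the prior as the width grows. The exact posterior converges instead to the posterior of a Gaussian process, the NNGP. They asked whether MFVI should be given up, or whether one need only control the width relative to the number of observations. They also left open what MFVI does with ReLU activations.

To answer the first question, it is not enough to find the width below which MFVI starts to fit the data. One has to know what it learns there, and what exact inference would have learned. The second task is the harder one, because at such widths the exact posterior is no longer the NNGP posterior.

In this paper we solve both problems for one hidden layer in high dimension. Exact inference has two mechanisms. Most neurons jointly fit a low-degree polynomial, as the NNGP does. A vanishing fraction move far from the prior and supply learned features. MFVI loses the first mechanism, but reproduces the second at exactly the right price. It also weighs the data more heavily, because it cannot explain residuals through the fluctuations of the remaining neurons.

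This has two consequences. First, a modified objective over the same variational family is asymptotically exact (Theorem 3). Second, on targets with no low-degree component, ordinary MFVI continues to learn at widths where exact inference has stopped (Theorems 5 and 6).

## 2 RELATED WORK

**Wide Limits of Exact Inference.** For fixed data, wide priors and posteriors converge to their NNGP counterparts (Neal, 1996; Hron et al., 2020). With $d^k\ll N\ll d^{k+1}$ observations on the sphere, kernel regression fits a polynomial of degree $k$, and the rest of the kernel acts as a ridge (Ghorbani et al., 2021). Papagiannouli et al. (2026) study departures from the NNGP through large deviations in the width.

Closest to our analysis of the exact posterior is Rubin et al. (2025). They bound sample complexity by a Chernoff bound under the prior, predict heuristically that about $\sqrt{M/d}$ neurons specialize, and conjecture that an effective ridge should replace the noise variance. Our construction follows that picture. To our knowledge, the limiting predictive distribution has not been determined before.

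**MFVI in Wide Networks.** Kurle et al. (2022) relate the collapse to invariances of the likelihood. Huix et al. (2022) study tempering under the $1/M$ output scaling. For *linear* networks, MFVI is known to act by thresholding (Nakajima et al., 2013). Zhang and Randrianarisoa (2026) find its tempered wide limit for shallow linear networks on fixed whitened data, including a threshold width proportional to $N^2/d$. Theorem 1 is a nonlinear, untempered counterpart of their result. Our main contribution is the comparison with exact inference.

**Ideas Used in the Proofs.** Convex formulations of networks, and the equivalence of quadratic weight penalties with variation norms, are classical (Neyshabur et al., 2015; Bach, 2017). Chatterjee and Dembo (2016) and Eldan (2018) showed that mean-field approximations are accurate for Gibbs measures of low complexity. We apply this principle to a single neuron, using the energy increment argument of Frieze and Kannan (1999). Objectives that place the logarithm outside an expectation appear in Li and Gal (2017).

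## 3 BACKGROUND

**Bayesian Neural Networks.** We use the one-hidden-layer model of Coker et al. (2022), without output bias:
$$f(x)=\frac1{\sqrt M}\sum_{i=1}^M a_i\,\phi\Big(\frac{w_i\cdot x}{\sqrt d}+b_i\Big).$$
Under the prior $P$, all parameters are independent standard Gaussians. The likelihood is $e^{-\ell(y,f(x))}$. It is either *Gaussian*, $\ell(y,z)=(y-z)^2/2\sigma^2$ with $\sigma$ fixed, or *logistic*, $\ell(y,z)=\log(1+e^{-yz})$. We write $\Pi$ for the exact posterior and
$$\mathcal Z=E_P\exp\Big(-\sum_{n=1}^N\ell(y_n,f(x_n))\Big)$$
for the evidence.

**Variational Inference.** Let $\mathcal Q$ be the Gaussian distributions with diagonal covariance, and put $\bar f_Q=E_Qf$. MFVI maximizes, over $\mathcal Q$,
$$\mathrm{ELBO}(Q)=-\sum_{n=1}^N E_Q\,\ell(y_n,f(x_n))-\mathrm{KL}(Q,P).$$

**The High-Dimensional Regime.** Fix an integer $k\ge1$ and constants $\delta,\lambda>0$, and let $d\to\infty$. We assume the following throughout.

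1. The activation $\phi$ is 1-Lipschitz and not affine, and $\phi'$ has bounded variation. Examples are tanh, sigmoid, ReLU and softplus.
2. The pairs $(x_n,y_n)$ are i.i.d., with $x_n$ uniform on the sphere $\mathbb S\subset\mathbb R^d$ of radius $\sqrt d$. For the Gaussian likelihood, $\mathbb Ey^4$ is bounded. For the logistic likelihood, $y=\pm1$ and $\Pr(y=1\mid x)\in[\delta,1-\delta]$.
3. $d^{k+\delta}\le N\le d^{k+1-\delta}$ and $\sqrt{Md}/N\to\lambda$.

The law of $y$ given $x$ is otherwise arbitrary and may change with $d$. Note that $M/N\to\infty$.

We write $\mathbb E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the expectation, inner product and $L^2$ norm under the data law. The target is $g(x)=\mathbb E[y\mid x]$. The polynomials of degree at most $j$ on $\mathbb S$ form the space $\mathcal P_j$. The letter $Z$ denotes a standard Gaussian.

**The Prior Variance.** Let $\Gamma(z)=E\phi(z+Z)$. The NNGP kernel is
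$$K(x,x')=\sum_{j\ge0}\kappa_j\Big(\frac{x\cdot x'}d\Big)^j,\qquad \kappa_j=\frac{E\,\Gamma^{(j)}(Z)^2}{j!}.$$
Every $\kappa_j$ is positive. Otherwise $\Gamma$ would be a Lipschitz polynomial, which would make $\phi$ affine. The prior variance and its high-degree part are
$$\bar\kappa=\sum_{j\ge0}\kappa_j,\qquad \kappa=\sum_{j>k}\kappa_j .$$

## 4 MEAN-FIELD AND EXACT INFERENCE SHARE ONE REGULARIZER

### 4.1 The Two Limits

For $m\in\mathbb R^d$, $s>0$ and $b\in\mathbb R$, define
$$\psi_{m,s,b}(x)=E\,\phi(m\cdot x+sZ+b),\qquad \rho(m,s)=\sqrt{|m|^2+s^2-1-\log s^2}.$$
A neuron with weights $w\sim\mathcal N(\sqrt d\,m,s^2I)$ and bias $b$ has mean activation $\psi_{m,s,b}$. The KL divergence of its weights from the prior is $d\rho^2/2$.

Call the functions $\pm(\psi_{m,s,b}-\psi_{0,s,b})/\rho(m,s)$ with $m\ne0$ *atoms*, and let $\mathcal A$ be their closed convex hull in $C(\mathbb S)$. The regularizer is the gauge of $\mathcal A$, with polynomials up to a given degree left free:
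$$\Omega_j(F)=\inf\{t\ge0: F\in t\mathcal A+\mathcal P_j\}.$$

The loss can be smoothed in two ways:
$$\ell_{\rm MF}(y,z)=E\,\ell(y,z+\sqrt{\bar\kappa}Z),\qquad \ell_{\rm B}(y,z)=-\log E\,e^{-\ell(y,z+\sqrt\kappa Z)}.$$
These give two deterministic convex problems:
$$V_{\rm MF}=\min_F\ \mathbb E\,\ell_{\rm MF}(y,F(x))+\lambda\Omega_0(F),\qquad V_{\rm B}=\min_F\ \mathbb E\,\ell_{\rm B}(y,F(x))+\lambda\Omega_k(F).\tag{1}$$
They have unique minimizers $\mu_{\rm MF}$ and $\mu_{\rm B}$ (Lemma 10).

Let $x$ be a fresh test input. Write $Q_x$ and $\Pi_x$ for the laws of $f(x)$ under $Q$ and $\Pi$. Between two laws, $\approx$ means that their Wasserstein-1 distance tends to zero in probability over the data and $x$.

**Theorem 1** (*Limit of mean-field inference*). If $Q^*\in\mathcal Q$ maximizes the ELBO up to $o(N)$, then
$$Q^*_x\approx\mathcal N(\mu_{\rm MF}(x),\bar\kappa),\qquad \mathrm{ELBO}(Q^*)=-NV_{\rm MF}+o_P(N).$$

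**Theorem 2** (*Limit of exact inference*). The exact posterior satisfies
$$\Pi_x\approx\mathcal N(\mu_{\rm B}(x),\kappa),\qquad \log\mathcal Z=-NV_{\rm B}+o_P(N).$$

The set $\mathcal A$ was built from mean-field Gaussians alone. Theorem 2 says that it governs the exact posterior as well.

### 4.2 A Mean-Field Objective That Is Exact

For $Q\in\mathcal Q$ and $p\in\mathcal P_k$, put
$$\mathcal J(Q,p)=-\sum_{n=1}^N\ell_{\rm B}\big(y_n,\bar f_Q(x_n)+p(x_n)\big)-\mathrm{KL}(Q,P).$$

**Theorem 3** (*Corrected mean-field inference*). If $(Q^*,p^*)$ maximizes $\mathcal J$ up to $o(N)$, then
$$\Pi_x\approx\mathcal N\big(\bar f_{Q^*}(x)+p^*(x),\ \kappa\big),\qquad \log\mathcal Z=\mathcal J(Q^*,p^*)+o_P(N).$$

For regression with $k=1$, the recipe is to add a linear skip connection and fit the variational mean with noise variance $\sigma^2+\kappa$.

### 4.3 Gaussian Likelihood

Let $\|r\|_*=\max_{\alpha\in\mathcal A}\langle r,\alpha\rangle$ and $\mathcal B=\{r\in L^2(\mathbb S):\mathbb Er=0,\ \|r\|_*\le1\}$. Write Proj for the metric projection in $L^2(\mathbb S)$.

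**Corollary 4** (*What each method ignores*). For the Gaussian likelihood,
$$g-\mu_{\rm MF}=\operatorname{Proj}_{\lambda\sigma^2\mathcal B}\,g,\qquad g-\mu_{\rm B}=\operatorname{Proj}_{\lambda(\sigma^2+\kappa)\mathcal B\,\cap\,\mathcal P_k^\perp}\,g.$$

Kernel regression ignores the subspace $\mathcal P_k^\perp$, and MFVI ignores a multiple of $\mathcal B$. Exact inference ignores their intersection, after the noise variance is raised by $\kappa$.

### 4.4 Proof Sketch

**Step 1: The Price of a Feature.** Give $n$ neurons output weights near $\rho\sqrt d$ and input weights $\mathcal N(\sqrt d\,m,s^2I)$. This costs about $nd\rho^2$ in KL divergence and adds $n\rho\sqrt{d/M}\,\psi_{m,s,b}$ to the output. Adding $t$ times an atom therefore costs $t\sqrt{Md}\sim\lambda tN$.

**Step 2: No Mean-Field Distribution Pays Less.** The optimality conditions of (1) give a residual $u$ whose correlation with every atom is at most $\lambda$. This yields a matching lower bound on the KL divergence.

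**Step 3: No Distribution Pays Less.** Tilt the prior by $\exp(\sum_nu_nf(x_n))$, with $u$ slightly shrunk and orthogonalized against $\mathcal P_k$. Up to a term with a small Lipschitz constant, a single neuron feels the tilt only through its norm and finitely many coordinates. The rate function of these statistics is $d\rho^2/2$. The constraint on $u$ is then just what is needed for a Gaussian bound on the Laplace transform.

**Step 4: Predictions.** Given the hidden weights, the outputs contain independent noise of variance nearly $\kappa$. Integrating it out turns $\ell$ into $\ell_{\rm B}$. Step 3 forces the remaining signal to be close to $\mu_{\rm B}$. A leave-one-out argument carries this to the test point.

## 5 MEAN-FIELD INFERENCE CAN BEAT EXACT INFERENCE

Let $S$ be the logistic sigmoid, and define the following constants.

| Likelihood | $\beta_{\rm MF}$ | $\beta_{\rm B}$ |
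|---|---|---|
| Gaussian | $1/\sigma^2$ | $1/(\sigma^2+\kappa)$ |
| Logistic | $1/2$ | $2E\,S'(\sqrt\kappa Z)$ |

In both rows $\beta_{\rm MF}>\beta_{\rm B}$.

**Theorem 5** (*Sharp critical widths*). Suppose $g\perp\mathcal P_k$. Let $(\mu,\beta)$ be $(\mu_{\rm MF},\beta_{\rm MF})$ or $(\mu_{\rm B},\beta_{\rm B})$.

1. If $\lambda\ge\beta\|g\|_*$, then $\mu=0$.
2. If $\lambda<\beta\liminf\|g\|_*$, then $\liminf\langle g,\mu\rangle>0$.

Each method thus stops learning at width $M\sim\beta^2\|g\|_*^2N^2/d$, and exact inference stops first. Between the two widths the difference can be nearly total.

**Theorem 6** (*Separation*). Fix $j>k$, $\lambda\ge1/\kappa$ and $\varepsilon>0$. Let $g$ be a spherical harmonic of degree $j$ that depends only on the first coordinate, with $\|g\|=1$. Let $y=g(x)+\sigma Z$, and use the Gaussian likelihood with this $\sigma$. For every sufficiently small fixed $\sigma$ and all large $d$,
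$$\|\mu_{\rm MF}-g\|\le\varepsilon\qquad\text{and}\qquad\mu_{\rm B}=0.$$

The two methods share the architecture, prior, likelihood and data. The noise is correctly specified and the ELBO is not tempered. With $k=1$, MFVI uses only $d^{1+\delta}$ observations, whatever the degree $j$.

## 6 DISCUSSION

**How Can an Approximation Beat the Posterior?** Exact inference is optimal on average over the prior, and the target in Theorem 6 is atypical under the prior. The exact posterior can absorb each training label through small, correlated adjustments of many neurons, which do not help on new inputs. MFVI cannot make these adjustments. Its only way to fit the labels is to learn features.

**Is MFVI Worth Keeping?** In this regime the variational family is rich enough to determine the exact predictive mean, by Theorem 3. The ordinary ELBO still has two defects. It does not get the low-degree part of the target for free, and it reports the prior variance even when its mean is accurate.

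**Is ReLU Different?** In (1), the activation affects only $\mathcal A$, $\bar\kappa$ and $\kappa$. For ReLU, an atom is $\pm|m|/\rho$ times an average of functions $(e\cdot x+b)_+-b_+$ with $|e|=1$. Each such function is also a limit of atoms as $|m|\to\infty$. Hence $\Omega_0$ is the usual variation norm with unpenalized biases.

## 7 OPEN PROBLEMS

Our results concern one hidden layer, spherical inputs and global optima, and they come without convergence rates.

**Open Problem 1.** Which regularizer governs the exact posterior of a deeper network at $M\asymp N^2/d$, and does a mean-field objective recover it?

**Open Problem 2.** For which targets can the ELBO, or $\mathcal J$, be maximized to within $o(N)$ in polynomial time?

# APPENDIX

## A Map of the Appendix and Conventions

Appendix B contains preliminary lemmas. Appendix C treats mean-field inference and Appendix D treats exact inference. The main estimate, Proposition 16, is proved in Appendix E. Appendix F proves Corollary 4 and Theorems 5 and 6.

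A subscript $N$ marks empirical quantities: $\mathbb E_N$, $\langle\cdot,\cdot\rangle_N$ and $\|\cdot\|_N$. We identify a function with its vector of sample values, and $|\cdot|$ is the Euclidean norm. "W.h.p." means with probability tending to one over the data. Constants $C,c>0$ do not depend on $d$. We write $v=w/\sqrt d$ and $\phi_{v,b}(x)=\phi(v\cdot x+b)$.

Let $G_j$ be the reproducing kernel of the spherical harmonics of degree $j$, normalized so that $G_j(x,x)=1$. That space has dimension $B_j\ge\binom{d+j-2}{j}$. A kernel and its Gram matrix on the sample share a symbol.

We use textbook concentration and empirical process inequalities (Boucheron et al., 2013; Tropp, 2012), the Gibbs inequality $\log E_Pe^{-H}\ge-E_QH-\mathrm{KL}(Q,P)$, and three published facts.

- **(F1)** For $p\in\mathcal P_k$, $\|p\|_{L^4}\le C_k\|p\|$ (Beckner, 1992). By Hölder's inequality, also $\|p\|\le C_k\mathbb E|p|$.
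- **(F2)** For fixed $j$ and $N\le d^{j-\delta}$, $E\|G_j-I\|_{\rm op}\to0$ (Ghorbani et al., 2021, Proposition 3).
- **(F3)** A coordinate of a uniform point on $\mathbb S$ is within $O(1/d)$ of $Z$ in total variation (Diaconis and Freedman, 1987).

## B Preliminary Lemmas

### B.1 The Sample

**Lemma 7.** W.h.p., $\frac12\|p\|\le\|p\|_N\le2\|p\|$ for all $p\in\mathcal P_k$. Also, $\sup_{j>k}\|G_j-I\|_{\rm op}=o_P(1)$.

*Proof.* The squares of an orthonormal basis of $\mathcal P_k$ sum to the constant $\dim\mathcal P_k=o(N/\log N)$. The matrix Chernoff bound gives the first claim. For $k<j\le2k+2$, use (F2). For the remaining degrees,
$$E\sum_{j\ge2k+3}\|G_j-I\|_F^2\le N^2\sum_{j\ge2k+3}B_j^{-1}=O(N^2d^{-2k-3})\to0.\qquad\square$$

Let $\mathcal H$ be the closed convex hull in $C(\mathbb S)$ of the unit ball of $\mathcal P_k$ and all *difference quotients* $(\phi_{v,b}-\phi_{v',b})/|v-v'|$. It is symmetric, and it contains $\mathcal A$ because $\rho\ge|m|$. A difference quotient is bounded in absolute value by $|e\cdot x|$ for some unit vector $e$. Hence all $F\in\mathcal H$ satisfy $\|F\|\le1$ and $\|F\|_{L^4}\le C$, and w.h.p. they all satisfy $\|F\|_N\le2$.

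**Lemma 8** (*Uniform law*). If $u(x,y)$ is deterministic and bounded in $L^4$, then
$$\sup_{F\in\mathcal H}\big|(\mathbb E_N-\mathbb E)[uF]\big|+\sup_{F\in\mathcal H}\big|(\mathbb E_N-\mathbb E)[u|F|]\big|=o_P(1).$$

*Proof.* Since $\|u1_{|u|>R}\|\le C/R$, Cauchy–Schwarz reduces the claim to bounded $u$. By symmetrization and contraction, it then suffices to show that the Rademacher complexity of $\mathcal H$ tends to zero. The polynomials contribute at most $\sqrt{\dim\mathcal P_k/N}$.

A difference quotient equals $(e\cdot x)\int_0^1\phi'(v_t\cdot x+b)\,dt$, where $v_t$ runs from $v'$ to $v$. As $\phi'$ has bounded variation, this is a signed mixture, of mass at most $C$, of functions $1_H(x)\,e\cdot x$ with $H$ a halfspace.

Halfspaces cut the sample in $e^{O(d\log N)}$ ways. At the cost of a factor 2, we may restrict $e$ to a $\frac12$-net of size $5^d$. The data matrix has expected operator norm $O(\sqrt N)$. Massart's lemma now bounds the complexity by $C\sqrt{d\log N/N}$. $\square$

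### B.2 The Convex Problems

Primes denote derivatives in $z$.

**Lemma 9** (*Losses*). Each $L\in\{\ell,\ell_{\rm MF},\ell_{\rm B}\}$ has the following properties.

1. $L\ge0$, $0<L''\le C$, $L(y,0)\le C(1+y^2)$, and $\sqrt L$ is $C$-Lipschitz in $z$.
2. If $|z_0|\le R$ and $|z-z_0|\ge\tau>0$, then $L(y,z)-L(y,z_0)-L'(y,z_0)(z-z_0)\ge c_{R,\tau}|z-z_0|$.
3. For all $p\in\mathcal P_k$ and all $F$, $\|p\|\le C(1+\|F\|+\mathbb EL(y,F+p))$. W.h.p. the same holds with $\|F\|_N$ and $\mathbb E_N$ on the right.

*Proof.* In the Gaussian case,
$$\ell_{\rm MF}=\frac{(y-z)^2+\bar\kappa}{2\sigma^2},\qquad \ell_{\rm B}=\frac{(y-z)^2}{2(\sigma^2+\kappa)}+\frac12\log\Big(1+\frac\kappa{\sigma^2}\Big).$$
All claims follow from these formulas and Lemma 7.

In the logistic case, $\ell_{\rm B}''=1/\kappa-\operatorname{Var}(\zeta)/\kappa^2$, where $\zeta$ has density proportional to $e^{-\ell(y,z+\zeta)-\zeta^2/2\kappa}$. The Brascamp–Lieb inequality gives $\operatorname{Var}\zeta<\kappa$. The bounds on $\ell''$ and $\ell_{\rm MF}''$ are immediate. A nonnegative function with $L''\le C$ satisfies $L'^2\le2CL$, which completes (1). Convexity and the positivity of $L''$ on compact sets give (2).

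For (3), each logistic $L$ is within a constant of $(-yz)_+$. By (F1), $\mathbb E(-yp)_+\ge\delta\,\mathbb E|p|\ge c\|p\|$. Since $(-yp)_+=(|p|-yp)/2$, Lemma 8 gives the empirical version. $\square$

In the next lemma, $(L,\mathcal P,V)$ is either $(\ell_{\rm MF},\mathcal P_0,V_{\rm MF})$ or $(\ell_{\rm B},\mathcal P_k,V_{\rm B})$.

**Lemma 10** (*Certificate*). Problem (1) has a unique minimizer $\mu$. We can write $\mu=h+p$, with $h\in t\mathcal A$, $p\in\mathcal P$, $t+\|p\|\le C$ and $V=\mathbb EL(y,\mu)+\lambda t$. The function $u=-L'(y,\mu(x))$ is bounded in $L^4$ and satisfies
$$u\perp\mathcal P,\qquad\langle u,\mu\rangle=\lambda t,\qquad|\langle u,\psi_{m,s,b}\rangle|\le\lambda\rho(m,s)\quad\text{for all }m,s,b.\tag{2}$$

*Proof.* Minimize $\mathbb EL(y,h+p)+\lambda t$ jointly over $(t,h,p)$. Comparison with zero and Lemma 9(3) confine us to $t+\|p\|\le C$. Atoms are 1-Lipschitz and vanish at the origin, so $\mathcal A$ is compact and a minimizer exists. Strict convexity makes $\mu$ unique.

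To obtain (2), perturb $p$, rescale $(t,h)$, and move to $(t+\varepsilon,h+\varepsilon\alpha)$ for an atom $\alpha$. Finally, $|u|\le C(1+|y|+|\mu|)$ and $\mu\in C\mathcal H$. $\square$

Define the Bregman divergence $D(F)=L(y,F)-L(y,\mu)+u(F-\mu)\ge0$. By (2) and Chebyshev's inequality,
$$\mathbb E_NL(y,F)=V-\langle u,F\rangle_N+\mathbb E_ND(F)+o_P(1),\tag{3}$$
where the error does not depend on $F$.

### B.3 Building Features

**Lemma 11.** Let $h\in t\mathcal A+\mathcal P_0$ be deterministic, with $t+\|h\|\le C$. There is a deterministic mean-field Gaussian law $Q_0$ for $o(M)$ of the neurons, whose contribution $f_0$ to $f$ satisfies
$$E_{Q_0}\|f_0-h\|_N^2=o_P(1),\qquad\mathrm{KL}(Q_0,P)\le\lambda tN+o(N).$$

*Proof.* Fix $\varepsilon>0$. Atoms have norm at most 1. Sampling from a convex combination (Maurey's argument) therefore gives atoms $\alpha_1,\dots,\alpha_J$, with $J=J(\varepsilon)$, such that $h$ is within $\varepsilon$ in $L^2$ of $\frac tJ\sum_j\alpha_j$ plus a bounded constant.

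Each atom has the form $\chi(e\cdot x)$, where the profile $\chi$ depends only on the sign and $(|m|,s,b)$. Profiles are 1-Lipschitz and vanish at zero, so they are totally bounded in the norm $\sup_z|\chi(z)|/(1+z^2)$. At the cost of another $\varepsilon$, we may assume that all $(|m_j|,s_j,b_j)$ lie in a finite set independent of $d$.

Put $\rho_j=\rho(m_j,s_j)$. For each $j$, give $\lfloor t\sqrt{M/d}/(J\rho_j^2)\rfloor$ neurons the law
$$a\sim\mathcal N(\pm\rho_j\sqrt d,1),\qquad w\sim\mathcal N(\sqrt d\,m_j,s_j^2I),\qquad b\sim\mathcal N(b_j,1/d),$$
with the sign of $\alpha_j$. Their total mean is $\frac tJ\sum_j\alpha_j$ plus a bounded constant, up to $o(1)$ in $L^2$. Their total variance, averaged over $x$, is $O(\sqrt{d/M})$. Each costs $d\rho_j^2+O(\log d)$, so the total divergence is at most $t\sqrt{Md}+o(N)$.

To correct the constant, choose $b_0$ with $E\phi(b_0+\sqrt2Z)\ne0$. Take $\lfloor\sqrt M\rfloor$ further prior neurons, shift their biases by $b_0$, and shift their output weights by a suitable bounded amount. This costs $O(\sqrt M)=o(N)$ and adds variance $O(M^{-1/2})$.

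Letting $\varepsilon\to0$ slowly with $d$ gives $E_{Q_0}\|f_0-h\|^2\to0$. Markov's inequality gives the empirical statement. $\square$

## C Proof of the Limits of Mean-Field Inference

We first show that the price in Lemma 11 cannot be lowered.

**Lemma 12.** For either certificate $u$, uniformly over $Q\in\mathcal Q$,
$$\langle u,\bar f_Q\rangle\le(1+o(1))\,\mathrm{KL}(Q,P)/N.$$

*Proof.* Consider a neuron with $w\sim\mathcal N(\bar w,\operatorname{diag}s_j^2)$. The divergence $H$ of $w$ satisfies
$$2H=|\bar w|^2+\sum_j(s_j^2-1-\log s_j^2)\ge|\bar w|^2+\sum_j(s_j-1)^2.\tag{4}$$
Set $\tilde s_j=s_j$ if $s_j\le d^{1/4}$, and $\tilde s_j=1$ otherwise. Let $\sqrt d\,m\sim\mathcal N(\bar w,\operatorname{diag}(s_j^2-\tilde s_j^2))$, and put
$$s(x)^2=\frac1d\sum_j\tilde s_j^2x_j^2,\qquad\bar s^2=\frac1d\sum_j\tilde s_j^2.$$
Then $E_w\phi_{v,b}(x)=E_m\psi_{m,s(x),b}(x)$. For $s_j>d^{1/4}$ we have $\log s_j^2=o(s_j^2)$. Together with Jensen's inequality, this gives $d\,E_m\rho(m,\bar s)^2\le(1+o(1))\,2H$.

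Next we replace $s(x)$ by $\bar s$. The variance formula for a quadratic form on $\mathbb S$ gives
$$\|s(\cdot)-\bar s\|^2\le\frac{\operatorname{Var}(s(x)^2)}{\bar s^2}\le\frac2{d^2\bar s^2}\sum_j(\tilde s_j^2-\bar s^2)^2 .$$
If $\bar s\ge\frac12$, the sum is at most $\sum_j(\tilde s_j^2-1)^2\le C\sqrt d\,H$. If $\bar s<\frac12$, the sum is at most $\sum_j\tilde s_j^4\le d^{3/2}\bar s^2$, and $H\ge d/8$. In both cases $\|s(\cdot)-\bar s\|\le Cd^{-1/4}\sqrt{H/d}$.

Since $\psi$ is 1-Lipschitz in $s$, (2) gives $|\langle u,E_w\phi_{v,b}\rangle|\le(\lambda+o(1))\sqrt{2H/d}$ for every $b$. Average over $b$, multiply by $|Ea|/\sqrt M$, and use $|Ea|\sqrt{2H}\le(Ea)^2/2+H$. Summing over neurons proves the claim. $\square$

**Lemma 13** (*Signal and noise*). Let $Q\in\mathcal Q$ satisfy $\mathrm{KL}(Q,P)\le CN$. There is a random function $F\in\mathcal P_0+t\mathcal H$, with $t$ random, such that $E_QF=\bar f_Q$ and $E_Qt\le C$. For each $x$, there is a coupling with $Z$ independent of $F$ such that
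$$\Delta(x)=E\big(f(x)-F(x)-\sqrt{\bar\kappa}Z\big)^2$$
satisfies $\mathbb E\Delta+\mathbb E_N\Delta=o(1)$ w.h.p., uniformly in $Q$.

*Proof.* Let $H_i$ be the divergence of neuron $i$. Couple its parameters with prior parameters by using the same Gaussian noise. By (4), their mean square distance is at most $2H_i$. Under the prior, $E_w\phi_{v,b}$ is constant on $\mathbb S$. Hence, under $Q$,
$$E_{w_i}\phi_{v_i,b}\in\mathcal P_0+\sqrt{2H_i/d}\;\mathcal H\quad\text{for every }b.$$
Define $F=M^{-1/2}\sum_iF_i$, where
$$F_i=\begin{cases}E[a_i\phi_{v_i,b_i}]&H_i\le1,\\ a_i\,E_{w_i}\phi_{v_i,b_i}&1<H_i\le d,\\ a_i\,\phi_{v_i,b_i}&H_i>d.\end{cases}$$
Then $F_i\in\mathcal P_0+t_i\mathcal H$, where $t_i$ is respectively $|Ea_i|\sqrt{2H_i/d}$, $|a_i|\sqrt{2H_i/d}$ and $|a_i||v_i|$. In each case $Et_i\le CH_i/\sqrt d$. Thus $Et\le CN/\sqrt{Md}\le C$.

The third group contributes nothing to $f-F$. The second contributes a mean square of at most $M^{-1}\sum_iEa_i^2\operatorname{Var}(v_i\cdot x)$. In that group $Ea_i^2\le CH_i$ and $E|v_i|^2\le C$. By Lemma 7, both the population and the empirical average of this mean square are $O(N/M)$.

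The contribution of the first group is centered and independent of $F$. For every $x$, each of its terms $a_i\phi_{v_i,b_i}(x)$ is within $CH_i$ in mean square of the coupled prior term. So the contribution is within $O(N/M)$ in mean square of $M^{-1/2}$ times a sum of $M-O(N)$ independent copies of $a\phi(\sqrt2Z)$, with $a$ standard Gaussian. The central limit theorem in Wasserstein-2 distance completes the proof. $\square$

**Lemma 14** (*Stability*). Fix either problem in (1). Let $F\in\mathcal P_k+t\mathcal H$ be a random function and $H\ge0$ a number, both depending on the training data. Let $E$ average over $F$ only. Suppose that, w.h.p.,
$$Et\le C,\qquad E\langle u,F\rangle\le H+o(1),\qquad J:=E\,\mathbb E_NL(y,F)+H\le C.$$
Then $J\ge V-o_P(1)$. If also $J\le V+o_P(1)$, then $E|F(x)-\mu(x)|=o_P(1)$ at a fresh $x$.

*Proof.* By Lemma 9(3), $F\in t'\mathcal H$ with $Et'\le C$. Lemma 8 and (3) give
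$$J\ge V+E\,\mathbb E_ND(F)-o_P(1),$$
which proves the first claim.

Under the further hypothesis, $E\,\mathbb E_ND(F)=o_P(1)$. Lemma 9(2) then gives $E\,\mathbb E_N[1_{|\mu|\le R}|F-\mu|]=o_P(1)$ for each $R$. Since $F-\mu\in(t'+C)\mathcal H$, Lemma 8 lets us replace $\mathbb E_N$ by $\mathbb E$. Finally, $\Pr(|\mu(x)|>R)\le C/R^2$. $\square$

**Proof of Theorem 1.** Apply Lemma 11 to $\mu_{\rm MF}$, and leave the other neurons at the prior. Their output tends to $\mathcal N(0,\bar\kappa)$ in Wasserstein-2 distance, uniformly in $x$. Since $\sqrt\ell$ is Lipschitz, comparison with this distribution gives
$$-\mathrm{ELBO}(Q^*)/N\le V_{\rm MF}+o_P(1).$$
In particular, $H=\mathrm{KL}(Q^*,P)/N$ is bounded w.h.p.

Take $F$ from Lemma 13. Using again that $\sqrt\ell$ is Lipschitz,
$$-\mathrm{ELBO}(Q^*)/N=E\,\mathbb E_N\ell_{\rm MF}(y,F)+H+o_P(1).$$
By Lemma 12, Lemma 14 applies. It gives the value of the ELBO and $E|F(x)-\mu_{\rm MF}(x)|=o_P(1)$. The coupling in Lemma 13 then gives the predictive law. $\square$

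**Proof of Theorem 3.** Write $\mu_{\rm B}=h+p$ as in Lemma 10. Apply Lemma 11 to $h$, and leave the other neurons at the prior. This gives $-\mathcal J(Q^*,p^*)/N\le V_{\rm B}+o_P(1)$, so $H=\mathrm{KL}(Q^*,P)/N$ is bounded w.h.p.

By Lemma 13, $F=\bar f_{Q^*}+p^*$ lies in $\mathcal P_k+C\mathcal H$. By Lemma 12 and $u\perp\mathcal P_k$, we have $\langle u,F\rangle\le H+o(1)$. Lemma 14 gives $\mathcal J(Q^*,p^*)=-NV_{\rm B}+o_P(N)$ and $F(x)-\mu_{\rm B}(x)=o_P(1)$. Theorem 2, proved next, completes the argument. $\square$

## D Proof of the Limit of Exact Inference

In Appendices D and E, the symbols $\mu=h+p$, $t$, $u$, $V$ and $D$ refer to the second problem in (1).

### D.1 The Covariance Matrix

Given the hidden weights, the output of $M'$ neurons on the sample has law $\mathcal N(0,\hat K)$ under the prior. Here $\hat K=M^{-1}\sum_{i\le M'}\Phi_i\Phi_i^\top$ and $\Phi_i=(\phi_{v_i,b_i}(x_n))_{n\le N}$.

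**Lemma 15.** The following hold w.h.p.

1. $K=K_0+\kappa I+o(1)$ in operator norm, where $K_0\succeq0$ has its range in $\mathcal P_k$. Also, $\log\det K\le N\log\kappa+o(N)$.
2. $q^\top K^{-1}q\le Cd^k\|q\|^2$ for all $q\in\mathcal P_k$.
3. If $M'/M\to1$ and $\varepsilon>0$, then $P(\hat K\not\succeq(1-\varepsilon)K)\le e^{-c_\varepsilon M}$.

*Proof.* The kernel $(x\cdot x'/d)^j$ is a convex combination of $G_0,\dots,G_j$, in which the weight of $G_j$ tends to one. Hence $K=\sum_j\kappa_{j,d}G_j$, with $\kappa_{j,d}\ge0$, $\kappa_{j,d}\to\kappa_j$ and $\sum_j\kappa_{j,d}=\bar\kappa$.

Take $K_0=\sum_{j\le k}\kappa_{j,d}G_j$. It has rank $O(d^k)$ and norm $O(N)$, so Lemma 7 gives (1). The left side of (2) is at most the squared reproducing kernel norm of $q$. On $\mathcal P_k$ the kernel has eigenvalues $\kappa_{j,d}/B_j\ge cd^{-k}$, which gives (2).

For (3), let $z^\top Kz=1$ and $Y=z\cdot\Phi_1$. Choose a polynomial $\tilde\phi$ with $E[(\phi-\tilde\phi)^2(\sqrt2Z)]\le\tau$. The kernel of the activation $\phi-\tilde\phi$ is a nonnegative combination of the $G_j$ with total weight at most $\tau$. Moreover, $G_j\preceq CK$ for all $j$. So $Y=Y_1+Y_2$, where $Y_1$ is a polynomial of fixed degree in Gaussian variables and $EY_2^2\le C\tau$.

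Gaussian hypercontractivity gives $EY_1^4\le C_\tau$. Hence
$$E(Y^2-R)_+\le C_\tau/R+2C\tau\le\varepsilon/3$$
for suitable $\tau$ and $R$, uniformly in $z$.

The sets $\{\Phi:(z\cdot\Phi)^2>s\}$ are unions of two halfspaces in $\mathbb R^N$, and $N=o(M)$. By the Vapnik–Chervonenkis inequality, their frequencies among the $\Phi_i$ are all within $\varepsilon/(3R)$ of their probabilities, except with probability $e^{-c_\varepsilon M}$. Integrating over $s\in[0,R]$ proves (3). $\square$

### D.2 Exponential Moments

For $z\in\mathbb R^N$, let $z^\perp$ be the residual of its least squares fit by $\mathcal P_k$, and put
$$\Lambda(z)=\log E_P\exp\Big(\sum_nz_nf(x_n)\Big).$$
Since $u\perp\mathcal P_k$, Lemmas 7 and 8 give $\|u-u^\perp\|_N=o_P(1)$. We defer the proof of the following estimate to Appendix E.

**Proposition 16.**

1. W.h.p., $\Lambda(z)\le CN$ for all $z=z^\perp$ with $\|z\|_N\le\lambda/5$.
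2. For fixed $\varepsilon\in(0,1)$ and $z=(1-\varepsilon)u^\perp$, we have $\Lambda(z)\le\kappa|z|^2/2+o_P(N)$.

**Lemma 17** (*A priori bounds*). W.h.p., $d\Pi/dP\le e^{CN}$ and $\Pi(\|f\|_N>C)\le e^{-N}$. At a fresh $x$, $E_\Pi f(x)^2=O_P(1)$.

*Proof.* Jensen's inequality gives $\mathcal Z\ge e^{-CN}$ w.h.p. Hence
$$d\Pi/dP\le\exp\big(CN-N\mathbb E_N\ell(y,f)\big).$$
Draw $N$ further inputs. The assumptions hold for the $2N$ inputs with adjusted constants. On these inputs, write $f=q+f^\perp$ with $q\in\mathcal P_k$.

Proposition 16(1), applied on a $\frac12$-net of size at most $5^{2N}$, gives $E_P\exp(cN\|f^\perp\|_{2N})\le e^{CN}$. So
$$A=c\|f^\perp\|_{2N}+\mathbb E_N\ell(y,f)$$
satisfies $E_\Pi e^{NA}\le e^{CN}$. By Lemmas 7 and 9(3), $\|f\|_{2N}\le C(1+A)$.

This proves the tail bound. It also shows that, w.h.p., the average of $E_\Pi f(x)^2$ over the new inputs is at most $C$. These inputs are exchangeable, so $\Pr(E_\Pi f(x)^2>R)\le C/R+o(1)$. $\square$

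### D.3 Proof of Theorem 2

Fix a small $\varepsilon>0$. In this proof $C$ does not depend on $\varepsilon$, and inequalities hold w.h.p.

**Step 1 (lower bound on the evidence).** Take $Q_0$ and $f_0$ from Lemma 11, applied to $h$. Let $\hat K$ belong to the other neurons. We have $E_P\operatorname{tr}(K^{-1}\hat K)\le N$. By Markov's inequality and Lemma 15(3), the event
$$\hat K\succeq(1-\varepsilon)K,\qquad\operatorname{tr}(K^{-1}\hat K)\le(1+\varepsilon)N$$
has prior probability at least $\varepsilon/3$.

On this event, $\log\det\hat K\le\log\det K+\varepsilon N$. Lemma 15(1) and (2) then give a comparison of Gaussian densities:
$$\mathcal N(p+\zeta;0,\hat K)\ge e^{-C\varepsilon(N+|\zeta|^2)}\,\mathcal N(\zeta;0,\kappa I)\qquad\text{for all }\zeta\in\mathbb R^N.$$
Therefore
$$\mathcal Z\ge\frac\varepsilon3\,E\exp\Big(-C\varepsilon(N+|\zeta|^2)-N\mathbb E_N\ell(y,f_0+p+\zeta)\Big),$$
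where $f_0$ is drawn from the prior and $\zeta\sim\mathcal N(0,\kappa I)$.

Let $\nu_n$ be $\mathcal N(0,\kappa)$ reweighted by $e^{-\ell(y_n,\mu(x_n)+\zeta_n)}$. Then
$$E_{\nu_n}\ell(y_n,\mu(x_n)+\zeta_n)+\mathrm{KL}(\nu_n,\mathcal N(0,\kappa))=\ell_{\rm B}(y_n,\mu(x_n)).$$
The Gibbs inequality for $e^{\zeta_n^2/4\kappa}$ also gives $E_{\nu_n}\zeta_n^2\le C(1+\ell_{\rm B}(y_n,\mu(x_n)))$.

Now apply the Gibbs inequality to the bound on $\mathcal Z$, with trial law $Q_0\otimes\nu_1\otimes\dots\otimes\nu_N$. Under this law, replacing $f_0$ by $h$ changes the total loss by $o_P(N)$, since $\sqrt\ell$ is Lipschitz. We obtain
$$\log\mathcal Z\ge-N\big(\mathbb E_N\ell_{\rm B}(y,\mu)+\lambda t\big)-C\varepsilon N\ge-NV-C\varepsilon N.\tag{5}$$

**Step 2 (upper bound and concentration).** Now let $\hat K$ belong to all neurons. Put $\kappa'=(1-\varepsilon)\kappa$ and $\mathcal E=\{\hat K\succeq\kappa'I\}$. Enlarge the prior probability space so that, on the sample,
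$$f=F+\sqrt{\kappa'}\,\mathbf Z,$$
where $\mathbf Z\sim\mathcal N(0,I)$ is independent of the hidden weights. On $\mathcal E$, take $F\sim\mathcal N(0,\hat K-\kappa'I)$ independent of $\mathbf Z$. Off $\mathcal E$, take $\mathbf Z$ independent of $f$. Extend $\Pi$ to this space by reweighting with the likelihood.

By Lemma 15, $P(\mathcal E^c)\le e^{-c_\varepsilon M}$. Together with $M/N\to\infty$, Lemma 17 and the Gaussian tail of $|\mathbf Z|$, this shows that $\mathcal E'=\mathcal E\cap\{\|F\|_N\le C\}$ has posterior probability $1-o(1)$.

The density of $\mathcal N(0,\kappa')$ is at most $(1-\varepsilon)^{-1/2}$ times that of $\mathcal N(0,\kappa)$. Integrating out $\mathbf Z$ and using (3) gives
$$\begin{aligned}\mathcal Z\,E_\Pi\big[1_{\mathcal E'}e^{N\mathbb E_ND(F)}\big]&\le e^{C\varepsilon N}E_P\big[1_{\mathcal E'}e^{N\mathbb E_N[D(F)-\ell_{\rm B}(y,F)]}\big]\\&\le e^{-NV+C\varepsilon N}E_P\big[1_{\mathcal E'}e^{u\cdot F}\big].\end{aligned}$$
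Let $z=(1-\varepsilon)u^\perp$. On $\mathcal E'$ we have $u\cdot F\le z\cdot F+C\varepsilon N$. By Proposition 16(2),
$$E_P[1_{\mathcal E}\,e^{z\cdot F}]\le e^{\Lambda(z)-\kappa'|z|^2/2}\le e^{C\varepsilon N}.$$
Hence
$$\mathcal Z\,E_\Pi\big[1_{\mathcal E'}e^{N\mathbb E_ND(F)}\big]\le e^{-NV+C\varepsilon N}.\tag{6}$$
Since $D\ge0$ and $\varepsilon$ is arbitrary, (5) and (6) prove the formula for $\log\mathcal Z$. With Markov's inequality, they also give
$$\Pi\big(\mathbb E_ND(F)>C\varepsilon\big)=o_P(1).\tag{7}$$

**Step 3 (the test point).** Give $x$ a label $y$ from the data law, and regard $(x,y)$ as observation $N+1$. Carry out Step 2 for all $N+1$ observations, and call the resulting posterior $\Pi'$. On the same space, $\Pi$ is the posterior given the first $N$ observations.

Fix $\tau>0$ and let $B=\{|F_{N+1}-\mu(x)|>\tau\}$. The construction is symmetric in the observations. Averaging over the data, (7) and Lemma 9(2) give
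$$E\,\Pi'(B)\le\Pr(|\mu(x)|>R)+\frac{C\varepsilon}{\tau c_{R,\tau}}+o(1).$$
Thus $\lim_{\varepsilon\to0}\limsup_dE\,\Pi'(B)=0$.

The density $d\Pi'/d\Pi$ is at least $e^{-\ell(y,f(x))}$, because $\ell\ge0$. So for every $R$,
$$\Pi(B)\le e^R\,\Pi'(B)+\Pi\big(\ell(y,f(x))>R\big).$$
The last term does not depend on $\varepsilon$. By Lemma 17, the upper limit of its expectation vanishes as $R\to\infty$. Hence $\lim_{\varepsilon\to0}\limsup_dE\,\Pi(B)=0$.

Under the prior, $\mathbf Z_{N+1}$ is independent of the first $N$ outputs. It is therefore standard Gaussian under $\Pi$. Off $B$,
$$|f(x)-\mu(x)-\sqrt{\kappa'}\,\mathbf Z_{N+1}|\le\tau.$$
Let $\varepsilon\to0$ and then $\tau\to0$. The bounded Lipschitz distance between $\Pi_x$ and $\mathcal N(\mu(x),\kappa)$ tends to zero in probability. The second moment bound in Lemma 17 upgrades this to Wasserstein-1 distance. $\square$

## E Proof of Proposition 16

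We need one consequence of Gaussian isoperimetry.

**Lemma 18.** Fix $\tau>0$. Let $Y$ be a $\frac12$-Lipschitz function of a standard Gaussian vector, with $\Pr(|Y|>\tau)\le\eta$. Then $E[e^{Y^2};|Y|>2\tau]=o(\eta)$ as $\eta\to0$, uniformly in $Y$ and in the dimension.

*Proof.* Define $q$ by $\Pr(Z>q)=\eta$. The isoperimetric inequality gives
$$\Pr(\pm Y>\tau+s)\le\Pr(Z>q+2s)\le\eta\,e^{-2qs-2s^2}.$$
For $s\ge\tau$ this is at most $\eta e^{-2q\tau}e^{-2s^2}$. Integrating the tail bounds the expectation by $C_\tau\eta e^{-2q\tau}$, and $q\to\infty$. $\square$

Put $\eta=N/M$. It tends to zero and is bounded below by a power of $1/d$. Integrating out the output weights gives
$$\Lambda(z)=M\log E\,e^{\xi^2/2}\le M\big(E\,e^{\xi^2/2}-1\big),\qquad\xi(w,b)=\frac1{\sqrt M}\sum_nz_n\phi_{v,b}(x_n).\tag{8}$$
We condition on $b$. All bounds below are uniform in $b$, and probabilities refer to $w\sim\mathcal N(0,I)$.

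**Step 1 (second moment and part 1).** The kernel $E_w[\phi_{v,b}(x)\phi_{v,b}(x')]$ is a nonnegative combination of the $G_j$. Its coefficients with $j\ge1$ sum to $E_w\operatorname{Var}_x\phi_{v,b}\le E|v|^2=1$. If $z=z^\perp$, then $G_jz=0$ for $j\le k$. By Lemma 7,
$$E_w\xi^2\le2|z|^2/M\le C\eta\tag{9}$$
in both parts of the proposition.

By Lemma 7 again, $\xi$ has Lipschitz constant at most $2N\|z\|_N/\sqrt{Md}$ in $w$. In part 1 this is at most $\frac12$ for large $d$. Lemma 18 with $\tau=1$ and (9) then give $E_we^{\xi^2/2}-1\le C\eta$. This proves part 1.

**Step 2 (finitely many relevant directions).** Now take $z=(1-\varepsilon)u^\perp$. Constants may depend on $\varepsilon$. Put $r=(1-\varepsilon)\lambda^{-1}\mathbb E[u\mid x]$. By (2),
$$r\perp\mathcal P_k,\qquad|\langle r,\psi_{m,s,b}\rangle|\le(1-\varepsilon)\rho(m,s).\tag{10}$$
For a subspace $U\subset\mathbb R^d$, let $\mathbb E_U$ denote conditional expectation given the projection $x_U$.

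We claim that some $U$ of bounded dimension $J$ satisfies $|\langle r-\mathbb E_Ur,F\rangle|\le\varepsilon/12$ for every difference quotient $F$. Start with $U=\{0\}$. If some $F$ violates the bound, add its two vectors $v,v'$ to $U$. Then $F$ is measurable with respect to the new projection, and $\|F\|\le1$. So $\|\mathbb E_Ur\|^2$ increases by at least $(\varepsilon/12)^2$. As $\|r\|\le C$, the process stops after boundedly many steps.

Split $\xi=\xi_1+\xi_2$, where
$$\xi_1=\sqrt d\,\langle\mathbb E_Ur,\phi_{v,b}\rangle.$$
If $F$ is the difference quotient for $v$ and $v'$, then
$$\frac{\xi_2(w,b)-\xi_2(w',b)}{|w-w'|}=\frac N{\sqrt{Md}}\langle z,F\rangle_N-\langle\mathbb E_Ur,F\rangle=\langle r-\mathbb E_Ur,F\rangle+o_P(1),$$
uniformly in $F$, by Lemma 8. Hence w.h.p. $\xi_2$ is $(\varepsilon/6)$-Lipschitz in $w$ for every $b$.

**Step 3 (the certificate controls $\xi_1$).** Let $m$ be the projection of $v$ on $U$, and put
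$$s=|v-m|,\qquad T=\sqrt d\,\rho(m,s).$$
Given $x_U$, the variable $(v-m)\cdot x$ has the law of $s\theta\zeta$. Here $\theta^2=(d-|x_U|^2)/(d-J)$, and $\zeta$ is a coordinate of a uniform point on the sphere of radius $\sqrt{d-J}$ in $\mathbb R^{d-J}$.

We have $\|\theta-1\|=O(1/d)$. By (F3), a maximal coupling and Hölder's inequality give $E|\zeta-Z|=O(d^{-3/4})$. Therefore $\|\mathbb E_U\phi_{v,b}-\psi_{m,s,b}\|\le Csd^{-3/4}$. Since $s\le1+\rho(m,s)$,
$$\big|\xi_1-\sqrt d\,\langle r,\psi_{m,s,b}\rangle\big|\le Cd^{-1/4}(1+T/\sqrt d).\tag{11}$$

If $T\le d^{1/8}$, then $|m|\le d^{-3/8}$ and $s\ge\frac12$. The function $a\mapsto E\phi(a+sZ)$ has second derivative bounded by $1/s$. Since $r$ is orthogonal to affine functions, Taylor expansion gives $|\langle r,\psi_{m,s,b}\rangle|\le C|m|^2$. If $T>d^{1/8}$, we use (10) instead. With (11), for large $d$,
$$|\xi_1|\le\begin{cases}Cd^{-1/4}&T\le d^{1/8},\\(1-\varepsilon/2)\,T&T>d^{1/8}.\end{cases}\tag{12}$$

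**Step 4 (exponential moments of $T$).** We have
$$T^2=|w_U|^2+W-d-d\log(W/d),$$
where $|w_U|^2\sim\chi^2_J$ and $W\sim\chi^2_{d-J}$ are independent. Fix $\vartheta\in(0,1)$. Put $A=((1-\vartheta)d-J)/2$ and $A_0=(d-J)/2$. Direct integration gives
$$E\,e^{\vartheta(W-d-d\log(W/d))/2}=\Big(\frac de\Big)^{\vartheta d/2}\Big(\frac2{1-\vartheta}\Big)^{A}\frac{\operatorname{Gamma}(A)}{2^{A_0}\operatorname{Gamma}(A_0)},$$
where Gamma is Euler's function. By Stirling's formula this tends to $(1-\vartheta)^{-1/2}$. Hence
$$E\,e^{\vartheta T^2/2}\le C_\vartheta,\qquad\Pr(T>d^{1/8})\le Ce^{-d^{1/4}/4}.\tag{13}$$

**Step 5 (combining the bounds).** Fix $\tau>0$. By (9), (12) and (13), $\Pr(|\xi_2|>\tau)\le C_\tau\eta$. Lemma 18, applied to $\xi_2$ and to $3\xi_2/\varepsilon$, gives
$$E_w[e^{\xi_2^2};|\xi_2|>2\tau]=o(\eta),\qquad E_we^{9\xi_2^2/\varepsilon^2}\le C.\tag{14}$$
We split $E_w[e^{\xi^2/2}-1]$ over three regions.

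- If $T\le d^{1/8}$ and $|\xi_2|\le2\tau$, then $|\xi|\le3\tau$. The contribution is at most $\frac12e^{9\tau^2/2}E_w\xi^2$.
- If $T\le d^{1/8}$ and $|\xi_2|>2\tau$, then $e^{\xi^2/2}\le2e^{\xi_2^2}$. The contribution is $o(\eta)$ by (14).
- If $T>d^{1/8}$, then (12) and convexity give $\xi^2\le(1-\varepsilon/2)T^2+2\xi_2^2/\varepsilon$. Put $\vartheta=(1-\varepsilon/2)/(1-\varepsilon/4)<1$. By Hölder's inequality, the contribution is at most
$$\big(Ee^{\vartheta T^2/2}\big)^{1-\varepsilon/4}\big(E_we^{8\xi_2^2/\varepsilon^2}\big)^{\varepsilon/8}\Pr(T>d^{1/8})^{\varepsilon/8}.$$
This is $o(\eta)$ by (13) and (14).

Average over $b$. By Lemma 15(1), $M\,E\xi^2=z^\top Kz=\kappa|z|^2+o_P(N)$. So (8) gives
$$\Lambda(z)\le\tfrac12e^{9\tau^2/2}\kappa|z|^2+o_P(N).$$
Letting $\tau\to0$ proves part 2. $\square$

## F Proofs of the Comparisons

**Proof of Corollary 4.** Let $\omega=\sigma^2$ for MFVI and $\omega=\sigma^2+\kappa$ for exact inference. Put $r=g-\mu$, so that $\mathbb E[u\mid x]=r/\omega$. By (2), $r$ lies in the closed convex set $\lambda\omega\mathcal B\cap\mathcal P^\perp$. Every $r'$ in this set satisfies
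$$\langle\mu,r'\rangle=\langle h,r'\rangle\le\lambda\omega t=\langle\mu,r\rangle.$$
Thus $\langle g-r,r'-r\rangle\le0$, which characterizes the projection. $\square$

**Proof of Theorem 5.** In all four cases, direct differentiation gives $L'(y,0)=-\beta y$. Let $F=h+p$, with $h\in t\mathcal A$ and $p\in\mathcal P_k$. By convexity and $g\perp\mathcal P_k$,
$$\mathbb EL(y,F)\ge\mathbb EL(y,0)-\beta\langle g,F\rangle\ge\mathbb EL(y,0)-\beta t\|g\|_*.\tag{15}$$
If $\lambda\ge\beta\|g\|_*$, then zero is optimal, so $\mu=0$ by uniqueness.

For the second claim, choose $\alpha\in\mathcal A$ with $\langle g,\alpha\rangle=\|g\|_*$. Evaluating (1) at $t\alpha$ gives
$$V\le\mathbb EL(y,0)-t(\beta\|g\|_*-\lambda)+Ct^2.$$
For a small fixed $t$ and large $d$, this is at most $\mathbb EL(y,0)-c$. The first inequality in (15), with $F=\mu$, then gives $\beta\langle g,\mu\rangle\ge c$. $\square$

**Proof of Theorem 6.** We have $\|g\|_*\le\|g\|=1$ and $\beta_{\rm B}<1/\kappa\le\lambda$. By Theorem 5, $\mu_{\rm B}=0$ for every $\sigma$.

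Write $z=e_1\cdot x$. For $1\le i\le j$, choose $b$ with $\Gamma^{(i)}(b)\ne0$, which is possible because $\kappa_i>0$. All derivatives of $\Gamma$ of positive order are bounded. Hence
$$\tau^{-i}\sum_{l=0}^i(-1)^{i-l}\binom il\,\Gamma(b+l\tau z)=\Gamma^{(i)}(b)\,z^i+O(\tau|z|^{i+1}).$$
Each function $\Gamma(b+l\tau z)=\psi_{l\tau e_1,1,b}(x)$ lies in $\mathcal P_0+l\tau\mathcal A$.

The target $g$ is a polynomial in $z$ with bounded coefficients: up to sign, they converge to those of the normalized Hermite polynomial of degree $j$. The moments of $z$ are also bounded in $d$. Choosing $\tau$ small therefore gives $h\in\mathcal P_0+t_\varepsilon\mathcal A$ with $\|g-h\|\le\varepsilon/2$, where $t_\varepsilon$ depends on neither $d$ nor $\sigma$.

Comparing $\mu_{\rm MF}$ with $h$ in (1) gives
$$\|g-\mu_{\rm MF}\|^2\le\varepsilon^2/4+2\sigma^2\lambda t_\varepsilon,$$
which is at most $\varepsilon^2$ for small $\sigma$. $\square$
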